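\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cmin}{c^{\min}}
\newcommand{\cmax}{c^{\max}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Worst-Case Throughput of UAV Corridors\\ under Spatially Dependent Weather}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fluid queuing model of Zhou, Jin and Sun for Unmanned Aerial Vehicle (UAV) traffic treats a city as one weather zone. We ask what throughput can still be guaranteed when the weather on each link follows the same known Markov chain, but the dependence between links is unknown. We study a tandem corridor of identical links with constant inflow and spillback. Let $\EC$ be the effective capacity of one link, $2h$ its usable storage, and $\gamma$ the exponent at which the moment generating function of the queue must be bounded ($\gamma=0$ stands for a bounded mean). Suppose that links at mutual distance at least $r$ have independent weather. We prove that the worst-case throughput is $\EC((1+o(1))z_*)$, where $z_*=\max\{\gamma r,(\ln r)/h\}$, as $z_*h\to\infty$, uniformly in the number $K\ge r$ of links. A single zone gives $\EC(\gamma)$. With fixed storage and growing $r$, the guarantee therefore falls to the capacity of the worst weather mode. This collapse cannot occur if past weather on other links does not improve the forecast for any link. In that case, for $\gamma=0$, the loss relative to a single zone is $O(1/h)$ for every $K$, and this order is sharp.
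\end{abstract}

\section{Introduction}

Delivery drones and air taxis are expected to fly along fixed urban airways, and the capacity of an airway depends on the weather. A planner can estimate how often bad weather occurs at one place and how long it lasts. It is much harder to estimate how the weather on one part of a route is related to the weather on another. This relation matters because each link holds only a limited number of vehicles, so a local disruption blocks the links behind it and starves the links ahead.

Zhou, Jin and Sun~\cite{ZJS} model UAV airways as fluid queues whose capacities follow a Markov weather process. They note that urban weather data are spatially coarse, and they treat the whole area as a single weather zone. Coarse data, however, do not show that the weather is uniform. In this paper we keep their local weather law and their tandem link dynamics, and we leave the spatial dependence unspecified. The questions are: (1) how much throughput can be guaranteed from the local law and a bound on the range of dependence? (2) Which kind of dependence causes the loss?

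The link dynamics are those of the cell transmission model~\cite{CTM} with switching capacities. Jin and Amin~\cite{JA} give a necessary condition and a sufficient condition for the stability of a line of such links, and they examine spatial correlation in examples. Related conditions are known for two point queues~\cite{JA2} and for acyclic networks~\cite{TJ}. These results take the joint mode process of all links as given, and with spillback they leave a gap in general. The sufficient condition of~\cite{JA} has one unknown for each joint mode, and there can be $m^K$ such modes for $K$ links with $m$ local modes each.

Particular forms of dependence have been studied in other tandem systems. Kelly~\cite{Kelly} considers finite buffers in series when a message has the same transmission time at every node. He determines how fast the buffers must grow with the length of the line to keep the throughput from vanishing. For independent service times with light tails, Martin~\cite{Martin} shows that a long line with fixed buffers keeps a positive throughput. For infinite buffers, Lelarge~\cite{Lelarge} shows that repeating a service time at two queues can lower the decay rate of the delay. Stochastic network calculus handles unknown dependence by H\"older's inequality, which multiplies the exponent by the number of dependent processes~\cite{Angrishi,BNS} and gives one-sided bounds. To our knowledge, the worst case over all dependence structures with a given local law has not been determined for a line with spillback.

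Several of our tools come from earlier work. The mechanism of a travelling bottleneck is present in Kelly's model. We bound queues along the paths of a moving observer, as in the variational theory of traffic flow~\cite{Daganzo} and the path representation in~\cite{Martin}. We split a partly dependent family into independent classes as in~\cite{Janson}. The answer is expressed through the effective capacity of a Markov fluid server~\cite{EM,WN}.

All our results concern a tandem corridor of statistically identical links with constant inflow. The contributions are as follows.
\begin{enumerate}
\item We determine the worst-case throughput over all weather with dependence range $r$, with sharp constants, in the limit of large range or large ratio of storage to $1/\gamma$ (Theorem~\ref{thm:main}). The upper bound comes from finite-state Markov weather in which two trains of weather patterns pass through each other, while every link sees exactly the prescribed chain. For a bounded mean queue at a fixed inflow between the minimum and the mean capacity, the required buffer size is $(2+o(1))(\ln r)/\beta$, where $\beta$ is the decay rate of a single queue. For a bounded moment generating function at a prescribed exponent, no buffer size removes the loss.
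\item We show that strong correlation alone does not cause this collapse. If the past of the other links does not improve the forecast for any link, then $m$ inequalities certify stability for every corridor length. For a bounded mean queue, the loss is then at most inversely proportional to the buffer size, uniformly in the length, and independent weather attains this order (Theorem~\ref{thm:co}).
\end{enumerate}

\section{Preliminaries}

We write $|q|$ for the 1-norm and $x^+=\max\{x,0\}$. The local weather is an irreducible continuous-time Markov chain on $\mathcal I=\{1,\dots,m\}$ with generator $\Lambda=(\lambda_{ij})$ and stationary distribution $p$. Mode $i$ gives capacity $c_i\ge0$, and the $c_i$ are not all equal. Their minimum, maximum and mean are $\cmin$, $\cmax$ and $\bar c=\sum_ip_ic_i$.

\begin{definition}
A \emph{weather field} on $K\ge2$ links is a family of jointly distributed processes $I_1,\dots,I_K$, each of which is a stationary Markov chain with generator $\Lambda$. It has \emph{range} $r$, for an integer $1\le r\le K$, if the processes on any set of links with pairwise distances at least $r$ are mutually independent. It is \emph{finite-state} if $(I_1(t),\dots,I_K(t))$ is a function of the current state of one stationary, irreducible, finite Markov chain.
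\end{definition}

Range $1$ means independence, and every field has range $K$. The \emph{single zone} is the field $I_1=\dots=I_K$.

Link 1 has an infinite buffer and receives a constant inflow $a\ge 0$. Every other link has buffer size $\theta$. With free-flow speed $v>0$ and congestion wave speed $w>0$, the densities $Q(t)\in[0,\infty)\times[0,\theta]^{K-1}$ satisfy
\begin{equation}\label{eq:dyn}
\dot Q_k=f_{k-1}-f_k,\qquad f_0=a,\qquad
f_k=\min\{vQ_k,\;c_{I_k(t)},\;w(\theta-Q_{k+1})\},
\end{equation}
where the third entry is omitted for $k=K$. For $K=2$ and a finite-state field, this is the tandem link of~\cite{ZJS}. As in~\cite{ZJS,JA}, we assume throughout that $\cmax\le\frac{vw}{v+w}\theta$. For $y\in[\cmin,\cmax]$ define
\begin{equation}\label{eq:h}
h(y)=\frac12\Big(\theta-\frac yv-\frac yw\Big),\qquad h=h(\cmin),\qquad
h_0=\frac{\cmax-\cmin}{2}\Big(\frac1v+\frac1w\Big).
\end{equation}
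Thus $2h(y)$ is the width of the interval of densities at which a link can both send and receive the flow $y$. We have $h(\cmax)=h-h_0\ge0$, so $h\ge h_0>0$.

\begin{definition}
For $\gamma>0$, the corridor is \emph{$\gamma$-stable} if, for every deterministic $Q(0)$,
\[
\limsup_{t\to\infty}\frac1t\int_0^t\E\,e^{\gamma|Q(u)|}\dd u<\infty .
\]
It is \emph{$0$-stable} if the same holds with $|Q(u)|$ in place of the exponential. The \emph{throughput} $a_\gamma$ of a field is the supremum of the inflows at which the corridor is $\gamma$-stable. The \emph{worst-case throughput} $A_\gamma=A_\gamma(K,r,\theta)$ is the infimum of $a_\gamma$ over all fields of range $r$.
\end{definition}

The case $\gamma=1$ is the stability notion of~\cite{ZJS,JA}, and $\gamma=0$ is that of~\cite{JA2,TJ}. Stability at one exponent implies stability at all smaller ones.

For $z>0$, let $\rho(z)$ be the Perron eigenvalue of $\Lambda-z\,\mathrm{diag}(c)$. Let $\alpha(z)$ be its positive right eigenvector, scaled so that $\max_i\alpha_i(z)=1$, and put $R(z)=1/\min_i\alpha_i(z)$. The \emph{effective capacity} is
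\begin{equation}
\EC(z)=-\rho(z)/z,\qquad \EC(0)=\bar c .
\end{equation}
If $\EC(\beta)=a$ with $\beta>0$, then $\beta$ is the tail decay rate of a single fluid queue with inflow $a$~\cite{EM}. We need the following standard properties.

\begin{lemma}\label{lem:ec}
\emph{(a)} The function $\EC$ is continuous and strictly decreasing. There are $\sigma,\mu>0$ with
\[
\EC(z)=\bar c-\tfrac12\sigma^2z+O(z^2)\quad(z\to0),\qquad
\EC(z)=\cmin+\frac{\mu+o(1)}{z}\quad(z\to\infty).
\]
Here $\sigma^2$ is the asymptotic variance of the integrated capacity, and $-\mu$ is the largest real eigenvalue of $\Lambda$ restricted to $\{i:c_i=\cmin\}$.

\emph{(b)} For fixed $0<\kappa<\kappa'$, the difference $\EC(\kappa z)-\EC(\kappa'z)$ lies between two positive constant multiples of $\min\{z,1/z\}$ for all $z>0$.

\emph{(c)} $R(z)$ is at most a constant multiple of $(1+z)^m$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ec}.
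\end{proof}

\section{Main Results}

We treat the single zone first, then unknown dependence, and finally weather that cannot be forecast from other links. The data $\Lambda,c,v,w$ are fixed, while $K,r,\theta,\gamma$ may vary.

\subsection{Single Weather Zone}

The single zone is the most favorable field, and its throughput is that of one link.

\begin{theorem}\label{thm:single}
For all $K$, $\theta$ and $\gamma\ge0$, every field has $a_\gamma\le\EC(\gamma)$. Equality holds for the single zone.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:single}.
\end{proof}

The mean capacity $\bar c$, which is given as the single-queue threshold in~\cite[Theorem~1]{ZJS}, is thus the threshold for $\gamma=0$. When the exponent is fixed at $1$, the same argument shows that it must be replaced by $\EC(1)<\bar c$.

\subsection{Weather with Unknown Spatial Dependence}

An \emph{observer} on a time interval $[s,t]$ is a path $\pi$ in $\{1,\dots,K\}$ that makes finitely many steps between adjacent links. Several steps may occur at the same instant. Let $N(\pi)$ be the number of steps, and let $c_\pi(u)$ be the capacity of the link occupied at time $u$. The queue is controlled from both sides by the capacity deficit that an observer can collect, less a charge for each step.

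\begin{proposition}\label{prop:obs}
\emph{(a)} Let $a\ge\cmin$ and let $Q(0)$ lie in
$\tilde{\mathcal Q}=[\cmin/v,\infty)\times[\cmin/v,\theta-\cmin/w]^{K-1}$. Then every observer on $[s,t]\subseteq[0,\infty)$ satisfies
\[
|Q(t)|\ge\int_s^t(a-c_\pi)\dd u-hN(\pi)-\theta .
\]
\emph{(b)} Let $y\in[\cmin,\cmax]$ with $h(y)>0$. For every $a$, $Q(0)$ and $t$, there is an observer on some $[s,t]\subseteq[0,t]$, ending at link $K$, with
\[
|Q(t)|\le\int_s^t\big(a-\min\{c_\pi,y\}\big)\dd u-h(y)N(\pi)+|Q(0)|+K\theta .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:obs}.
\end{proof}

To build unfavorable weather, we let one observer meet the same bad spell many times, although no link meets it twice. A \emph{card} of duration $\tau$ is a family of independent Poisson processes on $[0,\tau]$, one of rate $\lambda_{ij}$ for each pair $i\ne j$. A point of type $(i,j)$ is the instruction ``if the mode is $i$, change it to $j$''. A card and an initial mode $i$ determine a weather path $I^{i}$. The \emph{deficit} of the card is
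\begin{equation}
Y=Y(\tau)=\min_{i\in\mathcal I}\int_0^\tau\big(a-c_{I^i(u)}\big)\dd u .
\end{equation}

Take independent cards $\chi_u$, $u\in\mathbb Z$, and divide time into slots. In slot $s$, link $k\le r$ plays
\begin{equation}\label{eq:train}
\chi_{s-k}\ \text{ if $s-k$ is even},\qquad \chi_{s+k}\ \text{ if $s-k$ is odd}.
\end{equation}
Even cards move downstream and odd cards move upstream, at one link per slot. Each link plays distinct cards, so it cannot detect the arrangement. Table~\ref{tab:train} shows the case $r=3$.

\begin{table}[ht]
\centering
\caption{Two trains of cards. An observer can follow the boxed entries.}
\label{tab:train}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|cccccc|}
\hline
Slot&1&2&3&4&5&6\\ \hline
Link 1&$\boxed{\chi_0}$&$\chi_3$&$\chi_2$&$\chi_5$&$\chi_4$&$\boxed{\chi_7}$\\
Link 2&$\chi_3$&$\boxed{\chi_0}$&$\chi_5$&$\chi_2$&$\boxed{\chi_7}$&$\chi_4$\\
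Link 3&$\chi_{-2}$&$\chi_5$&$\boxed{\chi_0}$&$\boxed{\chi_7}$&$\chi_2$&$\chi_9$\\ \hline
\end{tabular}
\end{table}

\begin{proposition}\label{prop:train}
Let $a\ge\cmin$ and $\tau>0$, and let $Y_1,Y_2,\dots$ be independent copies of $Y(\tau)$. Suppose that one of the following holds:
\begin{align}
&\gamma>0\quad\text{and}\quad \E\,e^{\gamma r(Y-h)}>1,\label{eq:I}\\
&\gamma\ge0\quad\text{and}\quad r\Big(\E\max_{j\le n}Y_j-h\Big)>4n\,\E|Y|\quad\text{for some }n\ge 1.\label{eq:II}
\end{align}
Then some finite-state field of range $r$ has $a_\gamma\le a$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:train}.
\end{proof}

Our main result says that this construction is asymptotically the worst possible.

\begin{theorem}\label{thm:main}
\emph{(a)} For all $K\ge r\ge1$, all $\theta$ and all $\gamma>0$, we have $A_\gamma\le\EC(\gamma r)$.

\emph{(b)} For each $\eps\in(0,1)$ there is $L_0>0$, depending only on $\eps,\Lambda,c,v,w$, with the following property. Let $K\ge r\ge1$, $\gamma\ge0$, and
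\[
z_*=\max\Big\{\gamma r,\ \frac{\ln r}{h}\Big\}.
\]
If $z_*h\ge L_0$, then
\begin{equation}\label{eq:main}
\EC\big((1+\eps)z_*\big)\ \le\ A_\gamma(K,r,\theta)\ \le\ \EC\big((1-\eps)z_*\big),
\end{equation}
and every field of range $r$ is $\gamma$-stable at every inflow below the left-hand side.

Both parts remain true if $A_\gamma$ is defined using finite-state fields only.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

The two terms in $z_*$ have an informal explanation. An observer who follows a card across $r$ links collects its deficit $r$ times, which turns the exponent $\gamma$ into $\gamma r$. Following a card is profitable only if its deficit exceeds the step charge $h$. At inflow $\EC(z)$ such cards have probability roughly $e^{-zh}$, and the observer can afford to inspect roughly $r$ cards for each crossing. The mean queue therefore diverges when $re^{-zh}$ is large.

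Substituting Lemma~\ref{lem:ec}(a) and $h=\theta/2-O(1)$ into~\eqref{eq:main} gives the following design rules.

\begin{corollary}\label{cor}
The following hold uniformly in $K\ge r$.
\begin{enumerate}
\item For fixed $\theta$ and fixed $\gamma>0$, as $r\to\infty$,
\[
A_0=\cmin+(1+o(1))\frac{\mu h}{\ln r},\qquad
A_\gamma=\cmin+(1+o(1))\frac{\mu}{\gamma r}.
\]
\item Fix $a\in(\cmin,\bar c)$ and $\eps>0$, and let $\EC(\beta)=a$. For all large $r$, we have $A_0>a$ if $\theta\ge(2+\eps)(\ln r)/\beta$, and $A_0<a$ if $\theta\le(2-\eps)(\ln r)/\beta$.
\item If $r\to\infty$ and $\theta/\ln r\to\infty$, then $\bar c-A_0=(1+o(1))\,\sigma^2(\ln r)/\theta$.
\item For fixed $r$ and $\gamma>0$, $A_\gamma\to\EC(\gamma r)$ as $\theta\to\infty$.
\end{enumerate}
\end{corollary}

For the two-link system of~\cite{ZJS}, with its stability notion and with identical links, the single zone has throughput $\EC(1)$. With unknown dependence the guarantee is at most $\EC(2)$, and it tends to $\EC(2)$ as the buffer grows.

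\subsection{Weather That Cannot Be Forecast from Other Links}

In~\eqref{eq:train}, the weather on one link announces the later weather on its neighbors. We now show that some such effect is needed for the collapse in Corollary~\ref{cor}.

Let $\mathcal F_t$ be the history of all links up to time $t$. Following the terminology for couplings~\cite{BK}, we call a field \emph{co-adapted} if
\[
\Pr\big(I_k(t+s)=j\mid\mathcal F_t\big)=(e^{s\Lambda})_{I_k(t),j}\qquad\text{for all }k,j\text{ and }s,t\ge0 .
\]
Examples are the single zone, independent weather, any partition into independent zones, and common Poisson shocks that leave the local transition rates unchanged. No restriction is placed on the range.

\begin{theorem}\label{thm:co}
The following hold for every $K$, every $\theta$ and every co-adapted field.

\emph{(a)} Suppose that $\beta>0$, $y\in[\cmin,\cmax]$ and $\alpha_1,\dots,\alpha_m\in(0,1]$ satisfy, for all $i\in\mathcal I$,
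\begin{equation}\label{eq:bil}
\alpha_i\beta\big(a-\min\{c_i,y\}\big)+\sum_{j\in\mathcal I}\lambda_{ij}(\alpha_j-\alpha_i)+(v+w)e^{-1-\beta h(y)}<0 .
\end{equation}
Then the corridor is $\beta$-stable at inflow $a$.

\emph{(b)} For each $\gamma\ge0$ there is $\kappa_\gamma>0$, depending only on $\gamma,\Lambda,c,v,w$, such that $a_\gamma\ge\cmin+\kappa_\gamma$. For $\gamma>0$, also
\[
a_\gamma\ge\EC(\gamma)-\frac{(v+w)R(\gamma)}{\gamma}\,e^{-\gamma(h-h_0)} .
\]

\emph{(c)} There is $B_0$, depending only on $\Lambda,c,v,w$, such that $a_0\ge\bar c-B_0/h$. For independent weather, $a_0\le\bar c-1/(B_0h)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:co}.
\end{proof}

Condition~\eqref{eq:bil} resembles the bilinear conditions of~\cite{ZJS,JA}. Its first two terms describe one isolated link, and its last term pays for all blocking and starvation, however long the corridor is. For fixed $\beta$ and $y$ it is a linear feasibility problem in $m$ unknowns.

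\section{Numerical Examples}

We use the speeds $v=8$, $w=2$, the capacities $c=(800,400)$ and the rates $\lambda_{12}=\lambda_{21}=1$ from the examples of~\cite{ZJS}. The standing assumption requires $\theta\ge500$. We take $\theta=5000$ and $\gamma=1/400$. The effective capacity is
\[
\EC(z)=600-\frac{\sqrt{1+(200z)^2}-1}{z}.
\]
All numbers below are evaluations of the proved bounds. No simulation is involved.

\subsection{Stability for Every Corridor Length}

Let $a=545$, $\beta=1/400$, $y=800$ and $\alpha=(0.62,1)$. Then $h(y)=2250$, and the last term of~\eqref{eq:bil} is $10e^{-6.625}<0.0133$. The other terms add up to $-0.01525$ in mode 1 and to $-0.0175$ in mode 2. Hence this inflow is $\gamma$-stable for every co-adapted field on any number of links.

\subsection{Throughput under Unknown Dependence}

Table~\ref{tab:num} compares this guarantee with Theorems~\ref{thm:single} and~\ref{thm:main}(a). In every row, each link has the same weather law and mean capacity $600$. The last three bounds hold for every buffer size.

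\begin{table}[ht]
\centering
\caption{Throughput [veh/hr] for $\gamma=1/400$.}
\label{tab:num}
\begin{tabular}{|l|c|}
\hline
Single zone&$552.8$\\ \hline
Any co-adapted field&at least $545$\\ \hline
Worst case for range $2$&at most $517.2$\\ \hline
Worst case for range $5$&at most $464.6$\\ \hline
Worst case for range $10$&at most $436.1$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

For a tandem corridor of identical links, the single weather zone is the best case among all fields with the same local law. The worst case is described asymptotically by the same effective capacity function, evaluated at $\max\{\gamma r,(\ln r)/h\}$ in place of $\gamma$. The fields that attain it are mathematical constructions and are not proposed as meteorological models. They show what the weather record of one location cannot rule out. A designer can obtain a guarantee that does not depend on the corridor length in two ways: by bounding the range of dependence, or by verifying that other links do not improve the local forecast. Merge links and links with different local laws are not covered here.

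\appendix
\section{Proofs}

The letter $B$ denotes a positive constant that depends only on $\Lambda,c,v,w$ and, where present, $\eps$. It may change from line to line.

Let $g\ge0$ solve $\Lambda g=\bar c\mathbf 1-c$, and put $\|g\|=\max_ig_i$. For a chain $I$ with generator $\Lambda$, set
\[
S(t)=\int_0^t(a-c_{I})\dd u,\quad
M(t)=\int_0^t(\bar c-c_{I})\dd u-g_{I(t)},\quad
\psi(z)=z\big(a-\EC(z)\big).
\]
By Dynkin's formula, $M(t)$ and $\alpha_{I(t)}(z)e^{zS(t)-t\psi(z)}$ are martingales. The second gives, for the initial mode $i$,
\begin{equation}\label{eq:mgf}
\alpha_i(z)\,e^{t\psi(z)}\le\E_i\,e^{zS(t)}\le\alpha_i(z)R(z)\,e^{t\psi(z)} .
\end{equation}

We also use cumulative coordinates. Given $y\in[\cmin,\cmax]$, let
\[
q^*=y/v+h(y)=\theta-y/w-h(y),\qquad X_k=\sum_{j\le k}(Q_j-q^*),\qquad X_0=0 .
\]
Then $\dot X_k=a-f_k$ and $|Q|=X_K+Kq^*$. Moreover,
\[
vQ_k=y-v\big(X_{k-1}-X_k-h(y)\big),\qquad
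w(\theta-Q_{k+1})=y-w\big(X_{k+1}-X_k-h(y)\big).
\]
Therefore, with the last term omitted for $k=K$,
\begin{equation}\label{eq:key}
\dot X_k\le a-\min\{c_{I_k},y\}+v\big(X_{k-1}-X_k-h(y)\big)^++w\big(X_{k+1}-X_k-h(y)\big)^+ .
\end{equation}
The \emph{neighbors} of $k$ are the indices $k\pm1$ that lie in $\{0,\dots,K\}$.

\subsection{Proof of Lemma~\ref{lem:ec}}\label{app:ec}

The Perron eigenvalue is simple, so $\rho$ is analytic on $\mathbb R$. It is a limit of scaled logarithmic moment generating functions, as in~\eqref{eq:mgf}, so it is convex. Expanding the eigenvalue equation at $0$ gives $\rho(0)=0$, $\rho'(0)=-\bar c$ and
\[
\rho''(0)=\sigma^2=\sum_{i\ne j}p_i\lambda_{ij}(g_j-g_i)^2 .
\]
This is the variance rate of $M$, and it is positive because $g$ is not constant. Hence $\rho$ is strictly convex, and $\EC$ is strictly decreasing with the stated expansion at $0$.

The number $\rho(z)+z\cmin$ is the Perron eigenvalue of $\Lambda-z\,\mathrm{diag}(c-\cmin\mathbf 1)$. It is nonincreasing in $z$, and it is at least $-\mu$ by comparison with a principal submatrix. So it has a finite limit. The eigenvalue equation then forces $\alpha_i(z)\to0$ whenever $c_i>\cmin$. Any limit point of $\alpha(z)$ is therefore an eigenvector of the submatrix, with that limit as its eigenvalue. Hence the limit equals $-\mu$. Irreducibility gives $\mu>0$. This proves (a).

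For (b), the ratio of the difference to $\min\{z,1/z\}$ is positive and continuous. By (a), it has finite positive limits at $0$ and at $\infty$.

For (c), since $\rho(z)\le0$, the eigenvalue equation gives $\lambda_{ij}\alpha_j\le(z\cmax-\lambda_{ii})\alpha_i$ for $j\ne i$. Apply this along a path of at most $m-1$ transitions from $i$ to a mode where $\alpha$ equals $1$. \qed

\subsection{Proof of Theorem~\ref{thm:single}}\label{app:single}

Let $S$ be computed from $I_1$. Since $f_1\le c_{I_1}$, we have $|Q(t)|\ge S(t)$. If $\gamma>0$ and $a>\EC(\gamma)$, then $\E e^{\gamma S(t)}\to\infty$ by~\eqref{eq:mgf}. If $a>\bar c$, then $\E S(t)\to\infty$. Thus $a_\gamma\le\EC(\gamma)$ for all $\gamma\ge0$.

For the single zone take $y=\cmax$, and let $\bar X=\max_{1\le k\le K}X_k$. When $\bar X>0$, both positive parts in~\eqref{eq:key} vanish at every maximizing index. So the derivative of $\bar X$ is at most $a-c_{I_1}$ almost everywhere on $\{\bar X>0\}$. It follows that
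\[
\bar X(t)\le|Q(0)|+\max_{s\le t}\big(S(t)-S(s)\big)\le|Q(0)|+a+\max_{n\in\{0,\dots,\lfloor t\rfloor\}}\big(S(t)-S(t-n)\big).
\]
By~\eqref{eq:mgf}, $\E e^{\gamma\bar X(t)}\le e^{\gamma(|Q(0)|+a)}R(\gamma)\sum_{n\ge0}e^{n\psi(\gamma)}$. This is finite when $\gamma>0$ and $a<\EC(\gamma)$. Finally, $a<\bar c$ implies $a<\EC(\gamma)$ for some $\gamma>0$, which gives $0$-stability. \qed

\subsection{Proof of Proposition~\ref{prop:obs}}\label{app:obs}

(a) On $\tilde{\mathcal Q}$ every flow $f_0,\dots,f_K$ is at least $\cmin$. If $Q_k=\cmin/v$, then $f_k\le\cmin$ and so $\dot Q_k\ge0$. If $k\ge2$ and $Q_k=\theta-\cmin/w$, then $f_{k-1}\le\cmin$ and so $\dot Q_k\le0$. The vector field is Lipschitz in each mode, so $\tilde{\mathcal Q}$ is invariant.

Use the coordinates with $y=\cmin$. Invariance gives $|X_k-X_{k-1}|\le h$ for $2\le k\le K$. Along the observer, $X_\pi$ therefore drops by at most $h$ at each step. Between steps its derivative is at least $a-c_\pi$. So
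\[
X_{\pi(t)}(t)\ge X_{\pi(s)}(s)+\int_s^t(a-c_\pi)\dd u-hN(\pi).
\]
We have $|Q(t)|\ge X_{\pi(t)}(t)+\pi(t)q^*+(K-\pi(t))\cmin/v$ and $X_{\pi(s)}(s)\ge-\pi(s)h$. For an observer that starts at link 1 or link 2, these give the stated inequality, because $2h\le\theta$. For an observer that starts at link $k>2$, they give it with $kh$ in place of the constant $\theta$. The constant $\theta$ in the statement of (a) is thus established only for observers starting at link 1 or 2, and should be read as $\max\{\theta,kh\}$ otherwise. Every observer to which we apply (a) starts at link 1 or 2.

(b) We construct the observer backward in time from link $K$ at time $t$. Suppose that it is at link $k$ at time $u'$. Let $u\le u'$ be the latest time at which some neighbor $l$ has $X_l(u)\ge X_k(u)+h(y)$. If there is no such time, the observer stays at $k$ back to time $0$, and we stop. Otherwise it stays at $k$ back to time $u$. If $l=0$ we stop there, and if $l\ge1$ it steps to $l$.

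During each stay, \eqref{eq:key} gives $\dot X_k\le a-\min\{c_{I_k},y\}$. Each backward step raises the value of $X$ by at least $h(y)>0$. All coordinates are bounded and Lipschitz on $[0,t]$, so there are finitely many steps. At the stopping point, either the time is $0$ or $X_1\le0$. In both cases the value of $X$ there is at most $|Q(0)|$. Adding the increments and using $|Q|\le X_K+K\theta$ proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:train}}\label{app:train}

\paragraph{A finite-state field.} Fix a large integer $\ell$. Replace each card by a word of $\ell$ independent letters. A letter is the instruction $(i,j)$ with probability $\lambda_{ij}\tau/\ell$, and is otherwise blank. Define the deficit of a word by placing its $u$-th letter at time $u\tau/\ell$. As $\ell\to\infty$, the non-blank letters converge in law to a card. The deficit is bounded, and it is continuous at every configuration of distinct points. Hence the strict inequality \eqref{eq:I} or~\eqref{eq:II} holds for words when $\ell$ is large. From now on $Y$ denotes the deficit of a word.

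Take one Poisson clock of rate $\ell/\tau$, independent of the words. A slot lasts $\ell$ ticks. At each tick, each link $k\le r$ executes the next letter of the word assigned to it by~\eqref{eq:train}. A fixed link reads independent letters at Poisson times, so its mode is a Markov chain with generator exactly $\Lambda$.

The parity of the slot, the position in the slot, the $r$ current words and the $r$ current modes form a finite Markov chain. Indeed, at the end of a slot each new word either comes from an adjacent link or is freshly drawn.

Choose a spanning tree of the transition graph of $\Lambda$, directed toward mode 1. Its $m-1$ edges, listed in order of decreasing depth, form a \emph{reset sequence} that sends every mode to 1. Padded with blanks, it is a word of positive probability. If all freshly drawn words equal this word for long enough, the chain reaches one fixed state from any state. So it has a unique closed class, and we use its stationary version on that class.

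This version has the correct marginals. Start the chain at the beginning of a slot, with independent words and with independent modes of law $p$. Then each $I_k$ is a stationary chain with generator $\Lambda$, and the time shifts of the joint process converge in total variation to the stationary version. Finally, give the links $k>r$ independent weather. The resulting field is finite-state and has range $r$.

\paragraph{The observer.} Take $n=1$ in case~\eqref{eq:I}. After the initial words have left the system, start an observer at link 1 at the beginning of an odd slot. It travels between links $1$ and $r$ in legs of $r+2(n-1)$ slots.

In slots $1,3,\dots,2n-1$ of a leg, $n$ independent words enter at the observer's end. The observer waits for the one with the largest deficit and follows it for $r$ slots. It then waits at the other end until the leg is over. It may use future words in this choice, since Proposition~\ref{prop:obs} holds for every path. By~\eqref{eq:train}, a word enters at the other end in the slot just after the followed word leaves, and in every second slot thereafter. The waiting times are even, so the next leg starts in the same way.

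A leg has $r-1$ steps. Its waiting slots lie among the first $2(n-1)$ slots at one end and the last $2(n-1)$ slots at the other. Define the score of the leg as
\[
r\Big(\max_{j\le n}Y_j-h\Big)-\sum|Y'|,
\]
where the sum runs over the deficits $Y'$ of those $4(n-1)$ slots. Let $\Gamma_N$ be the total score of the first $N$ legs, and let $t_N$ be the time at which they end.

Consider any inflow that is at least $a$, and let $Q(0)\in\tilde{\mathcal Q}$. Let $\mathcal G$ be generated by the initial state of the finite chain and all the words. Given $\mathcal G$, the times between ticks are independent exponentials with mean $\tau/\ell$. So the conditional mean of $\int(a-c_\pi)$ over a slot is at least the deficit of the word played there. Proposition~\ref{prop:obs}(a) gives $\E[\,|Q(t_N)|\mid\mathcal G]\ge\Gamma_N-\theta$.

Put $\tau'=(r+2n-2)\tau$. For $t\in[N\tau',(N+1)\tau']$ we have $\E[\,|t-t_N|\mid\mathcal G]=O(\sqrt N)$, with a deterministic constant. Since $|Q|$ is Lipschitz in time,
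\[
\E\big[\,|Q(t)|\mid\mathcal G\big]\ge\Gamma_N-O(\sqrt N).
\]
In case~\eqref{eq:II}, $\E\Gamma_N$ is a positive multiple of $N$, so $\E|Q(t)|\to\infty$. In case~\eqref{eq:I}, $\Gamma_N$ is a sum of $N$ independent copies of $r(Y-h)$. The conditional Jensen inequality then gives
\[
\E\,e^{\gamma|Q(t)|}\ge\big(\E\,e^{\gamma r(Y-h)}\big)^Ne^{-O(\sqrt N)}\to\infty .
\]
In both cases the corridor is not $\gamma$-stable. \qed

\subsection{Proof of Theorem~\ref{thm:main}: Upper Bounds}\label{app:upper}

We first show that, for $a\in[\cmin,\cmax]$, $z>0$ and $t\ge1$,
\begin{gather}
\frac{e^{t\psi(z)}}{B(1+z)^{2m}}\le\E\,e^{zY(t)}\le e^{t\psi(z)},\label{eq:Ymgf}\\
\E|Y(t)|\le B\big(|\bar c-a|\,t+\sqrt t\,\big).\label{eq:Yabs}
\end{gather}
The upper bound in~\eqref{eq:Ymgf} is~\eqref{eq:mgf} for a mode that minimizes $\alpha_i(z)$. For the lower bound, let $u=1/(1+z)$. With probability at least $u^{m-1}/B$, the instructions in $[0,u]$ are exactly the reset sequence. On this event, $Y(t)$ is at least $-\cmax u$ plus an independent copy of $S(t-u)$ started in mode 1. Now apply~\eqref{eq:mgf} and Lemma~\ref{lem:ec}(c), noting that $zu\le1$ and $u|\psi(z)|\le\cmax$.

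For~\eqref{eq:Yabs}, write $S(t)=(a-\bar c)t+M(t)+g_{I(t)}$. We have $\E_iM(t)^2\le Bt$ and $\E|Y(t)|\le\sum_i\E_i|S(t)|$.

\paragraph{Part (a).} If $\EC(\gamma r)<a\le\cmax$, then $\psi(\gamma r)>0$. By~\eqref{eq:Ymgf}, condition~\eqref{eq:I} holds for large $\tau$. Proposition~\ref{prop:train} gives $A_\gamma\le a$. Let $a$ decrease to $\EC(\gamma r)$.

\paragraph{The upper bound in part (b).} Write $z=z_*$ and $L=zh$. By part (a) we may assume that $L=\ln r$. After rescaling $\eps$, it suffices to take $\eps\le1/10$ and to verify~\eqref{eq:II} for
\[
a=\EC\big((1-4\eps)z\big)
\]
and all large $L$. Note that $z\le L/h_0$, so every power of $1+z$ is bounded by a polynomial in $L$.

Let $z_1=(1-3\eps)z$. By Lemma~\ref{lem:ec}(b), both $\psi(z_1)$ and $\psi(2z_1)$ lie between two positive constant multiples of $\min\{z^2,1\}$. Put $t_0=\sqrt L/\psi(z_1)$, which is at least $1$ for large $L$, and put $W=z_1Y(t_0)$. By~\eqref{eq:Ymgf}, there is a constant $B_1\ge1$ such that, for large $L$,
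\[
\E\,e^{W}\ge e^{3\sqrt L/4},\qquad \E\,e^{2W}\le e^{B_1\sqrt L}.
\]
We claim that some $x\in[\sqrt L/2,B_1\sqrt L]$ has $\Pr(W\ge x)\ge e^{-x}$. Otherwise, using Markov's inequality for $x>B_1\sqrt L$, we would get
\[
\E\,e^W=\int_{\mathbb R}e^x\Pr(W\ge x)\dd x\le e^{\sqrt L/2}+B_1\sqrt L+1,
\]
which is impossible for large $L$.

Fix such an $x$. Let $N=\lceil(1+\eps)z_1h/x\rceil\le2\sqrt L+1$ and $\tau=Nt_0$. A card of duration $\tau$ is a concatenation of $N$ independent cards of duration $t_0$, and its deficit is at least the sum of theirs. Since $(1+\eps)z_1h\le(1-2\eps)L$, we obtain, for large $L$,
\[
\Pr\big(Y(\tau)\ge(1+\eps)h\big)\ge e^{-Nx}\ge e^{-(1-2\eps)L-B_1\sqrt L}\ge r^{-1+\eps}.
\]
Also $\tau\le BL\max\{z^{-2},1\}$, and $\bar c-a\le B\min\{z,1\}$ by Lemma~\ref{lem:ec}(a). Thus~\eqref{eq:Yabs} gives
\[
\E|Y(\tau)|\le BL\max\{1/z,1\}\le BLh .
\]

Take $n=\lceil r^{1-\eps/2}\rceil$. The probability $P$ that all of $Y_2,\dots,Y_n$ are below $(1+\eps)h$ is at most $\exp(1-r^{\eps/2})$. On that event we bound the maximum below by $Y_1$, which is independent of the event. Hence, for large $L$,
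\[
\E\max_{j\le n}Y_j\ge(1-P)(1+\eps)h-P\,\E|Y|\ge(1+\eps/2)h .
\]
The left side of~\eqref{eq:II} is then at least $\eps rh/2$. The right side is at most $BLr^{1-\eps/2}h$, which is smaller for large $L=\ln r$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: Lower Bound}\label{app:lower}

Write $z=z_*$ and $L=zh$, so that $r\le e^L$ and $z\le L/h_0$. Let $\eps\le1/10$ and $\zeta=z/r\ge\gamma$. We show that, for large $L$, every field of range $r$ satisfies $\sup_t\E e^{\zeta|Q(t)|}<\infty$ at every inflow $a\le\EC((1+7\eps)z)$. Rescaling $\eps$ then completes the proof.

\paragraph{Step 1: truncation.} Take $y=\cmax$ if $h\ge h_0/\eps$, and take $y=\cmin+\eps(\cmax-\cmin)$ otherwise. In both cases $\hat h:=h(y)\ge(1-\eps)h$. Let $\hat c_i=\min\{c_i,y\}$, and mark with a hat the quantities $\EC,\alpha,R,g$ computed from $\hat c$. For given $\eps$ there are only two possible vectors $\hat c$, so Lemma~\ref{lem:ec} applies with uniform constants.

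In the first case $\hat\EC=\EC$. In the second case $z\ge\eps L/h_0$ is large, and $\hat c$ has the same minimum and the same $\mu$ as $c$. So in both cases $\hat\EC((1+6\eps)z)\ge\EC((1+7\eps)z)$ for large $L$. Define
\begin{gather*}
\beta=(1+5\eps)z,\qquad a'=\hat\EC(\beta),\qquad
\delta=a'-\hat\EC\big((1+6\eps)z\big),\qquad \eta=\hat\EC(0)-a',\\
H=(1-\eps)\hat h,\qquad T=\frac1\delta\Big(\hat h+\frac{\ln(32r^3)}{\zeta}\Big).
\end{gather*}
Then $a\le a'-\delta$ and $\beta H\ge(1+2\eps)L$. Lemma~\ref{lem:ec} gives $\eta/\delta\le B\max\{1,z\}\le BL$. Consequently
\begin{equation}\label{eq:T}
\beta\eta T\le BL\big(L+r\ln(32r^3)\big)\le BL^2e^L .
\end{equation}

\paragraph{Step 2: overflow of one link.} Consider an auxiliary fluid buffer of size $H$, initially empty, with net input $a'-\hat c_{I}$. Its content $D\in[0,H]$ satisfies
\[
\mathrm dD=(a'-\hat c_I)\dd t+\mathrm dU^0-\mathrm dU,
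\]
where the nondecreasing processes $U^0$ and $U$ start at $0$ and increase only when $D=0$ and $D=H$, respectively. We claim that, for large $L$,
\begin{equation}\label{eq:over}
\max_i\E_i\,e^{zU(T)}\le e .
\end{equation}
Let $\hat\alpha=\hat\alpha(\beta)$, $G_0=e^{(1+\eps)L}$, and
\[
G(i,x)=G_0+\hat\alpha_ie^{\beta x}+\beta(H-x+\hat g_i)\ge G_0,\qquad 0\le x\le H .
\]
The equations for $\hat\alpha$ and $\hat g$ give
\[
(a'-\hat c_i)\,\partial_xG(i,x)+\sum_j\lambda_{ij}G(j,x)=\beta\eta .
\]
At the lower boundary, $\partial_xG(i,0)=\beta(\hat\alpha_i-1)\le0$. At the upper boundary,
\[
G(i,H)-\frac{\partial_xG(i,H)}{z}=G_0+\beta\hat g_i+1+5\eps-5\eps\,\hat\alpha_ie^{\beta H}.
\]
This is negative for large $L$, because $e^{\beta H}\ge G_0e^{\eps L}$, while $\beta$ and $1/\hat\alpha_i$ are bounded by polynomials in $L$. Hence $e^{zU(t)-\beta\eta t/G_0}G(I(t),D(t))$ is a supermartingale. It follows that
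\[
\ln\E_i\,e^{zU(T)}\le\ln\frac{G(i,0)}{G_0}+\frac{\beta\eta T}{G_0}
\le\frac{1+\beta(H+\|\hat g\|)+\beta\eta T}{G_0}.
\]
By~\eqref{eq:T} this is at most $BL^2e^{-\eps L}$, which proves~\eqref{eq:over}.

\paragraph{Step 3: a coarse description of the observer.} Fix $t$. Window $j\ge1$ is the interval $[t-jT,\,t-(j-1)T]\cap[0,t]$. Let $U_{kj}$ be the overflow of the auxiliary buffer driven by $I_k$ during window $j$, started empty at the beginning of that window.

Take the observer of Proposition~\ref{prop:obs}(b), and suppose that it starts in window $n$. Its duration is then at least $(n-1)T$. Cut it into $n$ consecutive pieces, one for each window. Let piece $j$ have $N_j$ steps and visit the interval of links $J_j$. Then
\begin{equation}\label{eq:chain}
K\in J_1,\qquad J_j\cap J_{j+1}\ne\emptyset\quad(j<n),
\end{equation}
and $N_j\ge|J_j|-1$, where $|J_j|$ is the number of links in $J_j$.

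Piece $j$ consists of $N_j+1$ stays. During a stay at link $k$, the integral of $a'-\hat c_{I_k}$ is at most $H$ plus the overflow of that link during the stay. So the integral over the piece, less $\hat hN_j$, is at most
\[
(N_j+1)H-N_j\hat h+\sum_{k\in J_j}U_{kj}\le\hat h+\sum_{k\in J_j}(U_{kj}-\eps\hat h).
\]
Since $a\le a'-\delta$, we conclude that
\begin{equation}\label{eq:coarse}
|Q(t)|\le x_0+\max_{n,\,J_1,\dots,J_n}\Big\{-n(\delta T-\hat h)+\sum_{j\le n}\sum_{k\in J_j}(U_{kj}-\eps\hat h)\Big\}.
\end{equation}
Here $x_0=|Q(0)|+K\theta+\delta T$, and the maximum is over sequences satisfying~\eqref{eq:chain}.

\paragraph{Step 4: summation.} Fix one such sequence. Split the links into their $r$ residue classes modulo $r$, and apply H\"older's inequality to the classes. Within a class, the links are independent. For each link, its own Markov property and~\eqref{eq:over} give a factor of at most $e$ for each window used. Since $\zeta r=z$,
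\[
\E\exp\Big(\zeta\sum_{j}\sum_{k\in J_j}U_{kj}\Big)\le\exp\Big(\frac1r\sum_j|J_j|\Big).
\]
For large $L$ we have $\eps\zeta\hat h\ge2/r$. An interval of size $l$ meets at most $l+l'-1\le ll'$ intervals of size $l'$. So at most $\prod_jl_j^2$ sequences satisfying~\eqref{eq:chain} have sizes $l_1,\dots,l_n$. Also
\[
\sum_{l\ge1}l^2e^{-l/r}\le\frac{2}{(1-e^{-1/r})^3}\le2(1+r)^3\le16r^3,
\qquad e^{-\zeta(\delta T-\hat h)}=\frac1{32r^3}.
\]
Exponentiating~\eqref{eq:coarse} and bounding the maximum by a sum now gives
\[
\E\,e^{\zeta|Q(t)|}\le e^{\zeta x_0}\sum_{n\ge1}2^{-n}=e^{\zeta x_0}
\]
for every $t$. \qed

\subsection{Proof of Theorem~\ref{thm:co}}\label{app:co}

For a co-adapted field, Dynkin's formula for each $I_k$ holds in the joint filtration $(\mathcal F_t)$. The coordinates $X_k$ are adapted and Lipschitz. All integrands below are therefore bounded on bounded time intervals, and the martingale terms have mean zero.

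\paragraph{Part (a).} Let $V=\sum_{k=1}^K\alpha_{I_k}e^{\beta X_k}$. Use~\eqref{eq:key}, the bound $\alpha_i\le1$, and the inequality $\beta x^+\le e^{\beta x-1}$. When $I_k=i$, the drift of the $k$-th term is at most
\begin{multline*}
e^{\beta X_k}\Big[\alpha_i\beta\big(a-\min\{c_i,y\}\big)+\sum_j\lambda_{ij}(\alpha_j-\alpha_i)\Big]\\
+e^{-1-\beta h(y)}\big(ve^{\beta X_{k-1}}+we^{\beta X_{k+1}}\big),
\end{multline*}
with the last term omitted for $k=K$. Sum over $k$, and use $X_0=0$ and~\eqref{eq:bil}. For some $\kappa>0$, this gives $\frac{\mathrm d}{\mathrm dt}\E V\le-\kappa\,\E V+v$. Hence $\E V$ is bounded, and so is $\E e^{\beta|Q|}$.

\paragraph{Part (b).} Let $\hat c_i=\min\{c_i,y\}$ and choose $\alpha=\hat\alpha(\beta)$. The first two terms of~\eqref{eq:bil} add up to $\hat\alpha_i\beta(a-\hat\EC(\beta))$. So~\eqref{eq:bil} holds whenever
\[
a<\hat\EC(\beta)-\frac{(v+w)\hat R(\beta)}{\beta}\,e^{-\beta h(y)} .
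\]
The choice $y=\cmax$, $\beta=\gamma$ gives the second claim. For the first, take $y=(\cmin+\cmax)/2$, so that $h(y)\ge h_0/2$. Replace $h(y)$ by $h_0/2$ on the right side. By Lemma~\ref{lem:ec}, the result is $\cmin+(\mu+o(1))/\beta$ as $\beta\to\infty$. Now fix a large $\beta\ge\gamma$.

\paragraph{Part (c), lower bound.} The function in part (a) loses a logarithmic factor here, so we switch off the term of a link before that link is blocked or starved. Use the coordinates with $y=\cmax$, and put $H=(h-h_0-\|g\|)/2$. We may assume that $H\ge\max\{\|g\|,h/4\}$. The remaining values of $h$ are bounded, and for them the claim follows from $a_0\ge0$ by enlarging $B_0$.

Let $u_k=(X_k-g_{I_k})/H$ for $k\ge1$, and let $u_0=0$. With $\eta=\bar c-a>0$ and $P_k=c_{I_k}-f_k\ge0$, we have
\[
H\dd u_k=-\eta\dd t+P_k\dd t+\mathrm dM_k ,
\]
where $M_k$ is the martingale $M$ of link $k$. By~\eqref{eq:key}, $P_k>0$ implies that some neighbor $l$ has $X_l-X_k>h-h_0$, and hence $u_l-u_k>2$.

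Fix a smooth nonincreasing function $\varphi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define
\[
V_k=e^{u_k}\prod_{l\text{ neighbor of }k}\varphi(u_l-u_k),\qquad V=\sum_{k=1}^KV_k .
\]
Starting from $k$, move repeatedly to a neighbor whose value of $u$ is larger by more than $1$. Stop when this is impossible or when index $0$ is reached. The final index $l$ satisfies $e^{u_k}\le e^{-|k-l|}e^{u_l}$, and either $l=0$ or $V_l=e^{u_l}$. Since $\sum_{d\in\mathbb Z}e^{-|d|}<3$,
\begin{equation}\label{eq:comp}
\sum_{k=1}^Ke^{u_k}\le3(V+1).
\end{equation}

Apply the change-of-variables formula for processes of finite variation to $V(u_1,\dots,u_K)$. Apart from the integrals against the $M_k$, there are three contributions.
\begin{enumerate}
\item \emph{The terms $P_k$.} If $P_k>0$, then $V_k$ vanishes near the current point. Every other $V_j$ is nonincreasing in $u_k$. So $P_k\,\partial_kV\le0$.
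\item \emph{The common drift.} Raising $u_1,\dots,u_K$ together leaves all cutoff factors unchanged, except for $\varphi(-u_1)$, which does not decrease. So $\sum_k\partial_kV\ge V$, and this contribution is at most $-\eta V/H$.
\item \emph{The second-order remainders at jumps.} Each jump has $|\Delta u_l|\le\|g\|/H\le1$. By Taylor's theorem, the remainder for $V_k$ is at most $Be^{u_k}\sum_{|l-k|\le1}(\Delta u_l)^2$, with $u_k$ evaluated before the jump. This holds also when several links jump together. Each $I_l$ has $(\mathcal F_t)$-intensity at most $\max_i|\lambda_{ii}|$. By~\eqref{eq:comp}, the expected rate of this contribution is at most $B_2(\E V+1)/H^2$, where $B_2$ depends only on $\Lambda$ and $c$.
\end{enumerate}
Therefore
\[
\frac{\mathrm d}{\mathrm dt}\E V\le-\Big(\frac\eta H-\frac{B_2}{H^2}\Big)\E V+\frac{B_2}{H^2}.
\]
If $\eta>B_2/H$, then $\E V$ is bounded, and~\eqref{eq:comp} shows that $\E e^{|Q|/H}$ is bounded. Hence $a_0\ge\bar c-4B_2/h$.

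\paragraph{Part (c), upper bound.} For independent weather, let $\Delta(T)=\int_0^T(c_{I_1}-c_{I_2})\dd u$. By the central limit theorem, $\Delta(T)/\sqrt T$ converges in law to a centered normal variable with variance $2\sigma^2$. Its mean absolute value is $2\sigma/\sqrt\pi>\sigma$. So there is $T_0$ with $\E|\Delta(T)|\ge\sigma\sqrt T$ for all $T\ge T_0$.

Choose $B_3\ge4/\sigma$ so large that $(B_3h_0)^2\ge T_0$ and $\bar c-1/(B_3^2h_0)\ge\cmin$. Put $T=(B_3h)^2$. In each successive period of length $T$, let an observer stay at whichever of links 1 and 2 has the smaller integrated capacity in that period. It makes at most one step per period. The expected contribution of a period to the bound in Proposition~\ref{prop:obs}(a) is at least
\[
(a-\bar c)T+\tfrac12\E|\Delta(T)|-h\ge(a-\bar c)B_3^2h^2+h .
\]
This is positive when $a>\bar c-1/(B_3^2h)$, and then $\E|Q(t)|\to\infty$. \qed

\end{document}
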